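\documentclass[11pt,envcountsame,a4paper]{llncs}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,stmaryrd,booktabs}

\newcommand{\Z}{\mathbb Z}
\newcommand{\M}{\mathfrak M}
\newcommand{\Ops}{\mathcal O}
\newcommand{\Cls}{\mathcal C}
\newcommand{\BoxA}{\mathord{\boxast}}
\newcommand{\BoxF}{\Box_{\mathrm F}}
\newcommand{\BoxP}{\Box_{\mathrm P}}
\newcommand{\Vars}{\mathrm{Vars}}
\newcommand{\LTL}{\mathrm{LTL}}
\newcommand{\HORN}{\mathrm{HORN}}
\newcommand{\KROM}{\mathrm{KROM}}
\newcommand{\FPT}{\mathsf{FPT}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\paraNP}{\mathsf{paraNP}}
\newcommand{\Eval}[2]{\mathrm{Eval}^{#1}(#2)}
\newcommand{\Detect}[2]{\mathrm{Detect}^{#1}(#2)}

\title{A Short Proof of the Backdoor Dichotomy for the Globally Fragment of Linear Temporal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
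We give a short proof of the dichotomy of Meier, Ordyniak, Ramanujan, and Schindler for the evaluation of strong backdoors in linear temporal logic. It concerns clausal formulas over the integers with the operator \emph{always} and the strict operators \emph{always in the future} and \emph{always in the past}. For Horn backdoors and the always operator alone, we obtain fixed-parameter tractability by forward chaining on a table. A single invariant replaces the small-model lemma and the propositional encoding of the original proof. All other Horn and Krom cases with at least one operator are paraNP-complete, by two small reductions from 3SAT with a backdoor of size one. This includes Horn backdoors with only the future or only the past operator, a case which had been left open.
\end{abstract}

\section{Introduction}

Linear temporal logic (LTL) is a standard language for specifying how a system behaves over time~\cite{pnueli}. Its satisfiability problem is $\mathsf{PSPACE}$-complete, as proved by Sistla and Clarke~\cite{sc}, and this has motivated a long search for easier fragments. Ono and Nakamura~\cite{on} obtained $\NP$-completeness for fragments without next-time and until. Starting from the normal form of Fisher~\cite{fisher}, Artale et~al.~\cite{akrz} classified clausal fragments over the integers and found tractable classes of Horn and Krom formulas.

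Backdoors~\cite{wgs,gs} measure how far a formula is from such a class. A strong backdoor is a set of variables all of whose instantiations lead into the class. Meier, Ordyniak, Ramanujan, and Schindler~\cite{mors,morsj} adapted this notion to clausal LTL with the operators $\BoxA$ (always), $\BoxF$ (always in the future), and $\BoxP$ (always in the past). They showed that, once tautological clauses are discarded, detecting Horn and Krom backdoors is fixed-parameter tractable. Their main result is a dichotomy for backdoor evaluation, that is, for satisfiability parameterised by the size of a given backdoor. For Horn backdoors, evaluation is in $\FPT$ if only $\BoxA$ is allowed, and $\paraNP$-complete if both $\BoxF$ and $\BoxP$ are. For Krom backdoors, it is $\paraNP$-complete with any of the three operators.

In this paper we prove this dichotomy by simpler means. We know of no proof other than that of its authors, and we compare with the version in~\cite{mors}.
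\begin{itemize}
\item For the tractable case, the original proof first represents models by sets of assignments. It then selects linearly many witnesses for each assignment of the backdoor, and encodes these by copies of the formula which are linked by consistency clauses. We keep only its outer enumeration of the backdoor assignments that occur in a model. The rest is replaced by forward chaining with one row per assignment and one row for the initial world (Theorem~\ref{thm:horn}). No witnesses have to be selected, because a row records what is forced in \emph{all} the worlds it stands for.
\item For Krom backdoors and $\BoxA$, the original reduction from 3-colouring has two backdoor variables and a gadget of six clauses per edge. We use one backdoor variable and split each clause of a 3SAT instance into three (Theorem~\ref{thm:krom}).
\item For Horn backdoors and $\BoxF,\BoxP$, the original reduction has four backdoor variables and ten groups of clauses, and is verified through nine claims. Most of this serves to single out individual worlds from both sides. We work with half-lines of worlds instead, and need one backdoor variable, three groups of clauses, and one operator (Theorem~\ref{thm:future}). The same reduction covers the remaining Krom cases. It also settles the case of Horn backdoors with only $\BoxF$ or only $\BoxP$, which is posed as an open problem in~\cite{mors}.
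\end{itemize}

Forward chaining is the classical algorithm for Horn formulas~\cite{dg}, and Artale et~al.~\cite{akrz} use least models for temporal Horn formulas. Behind our invariant lies the familiar closure of Horn models under intersection~\cite{horn}. Writing a solution along the time line with backdoor variables is an idea of~\cite{mors}. Giving each clause its own recogniser for the assignments that falsify it is a well-known device from hardness proofs for regular expressions~\cite{sm}, which also appears in~\cite{akrz}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Parameterised Complexity.}
A problem with input size $N$ and parameter $k$ belongs to $\FPT$ if a deterministic algorithm solves it in time $f(k)\cdot N^{O(1)}$ for a computable $f$. Allowing nondeterminism gives the class $\paraNP$. A problem that is $\NP$-hard for one fixed value of the parameter is $\paraNP$-hard~\cite{fg}. We reduce from the $\NP$-complete problem 3SAT~\cite{gj}, and assume that an instance has at least one clause and that each clause has three literals over distinct variables.

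\paragraph{Temporal Logic.}
Throughout, $\Ops\subseteq\{\BoxA,\BoxF,\BoxP\}$. The \emph{atoms over} a variable $v$ are $v$ and the expressions $Ov$ with $O\in\Ops$. A \emph{positive literal} is an atom, a \emph{negative literal} is a negated atom, and a \emph{clause} is a disjunction of distinct literals. As in~\cite{akrz,mors}, $\LTL^{\Ops}$ formulas are given in the normal form
\[
  \varphi=\Psi\land\BoxA\Phi,
\]
where $\Psi$ is a conjunction of variables and $\Phi$ is a conjunction of clauses. The outer $\BoxA$ is present for every $\Ops$. We regard the variables of $\Psi$ as unit clauses, and we omit the constant $\bot$, which can be simplified away. A formula is in $\HORN$ if no clause has two positive literals, and in $\KROM$ if no clause has three literals.

A \emph{temporal interpretation} $\M$ assigns to each variable $v$ the set $\M(v)\subseteq\Z$ of \emph{worlds} at which $v$ holds. The other atoms are evaluated at $t\in\Z$ as follows, where all intervals consist of integers:
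\begin{align*}
  \M,t\models\BoxA v &\iff \M(v)=\Z,\\
  \M,t\models\BoxF v &\iff \M(v)\supseteq(t,\infty),\\
  \M,t\models\BoxP v &\iff \M(v)\supseteq(-\infty,t).
\end{align*}
We call $\M$ a \emph{model} of $\varphi$ if $\Psi$ holds at world $0$ and $\Phi$ holds at every world. A formula with a model is \emph{satisfiable}.

Satisfiability of $\LTL^{\Ops}$ formulas is in $\NP$ for every $\Ops$; see~\cite{on} and \cite[Table~1]{akrz}. This is the only result on temporal logic that our proofs take from elsewhere. As in~\cite{mors}, it only supplies membership in $\paraNP$.

\section{Strong backdoors for LTL}

We recall the notions of~\cite{mors}. Let $X\subseteq\Vars(\varphi)$. A literal is \emph{over $X$} if its variable belongs to $X$, and \emph{outside $X$} otherwise. A truth assignment $\theta$ to the atoms over $X$ is \emph{consistent} if, whenever it makes an atom $\BoxA x$ true, it makes all atoms over $x$ true. The \emph{reduct} $\varphi[\theta]$ keeps the clauses in which $\theta$ makes no literal true, and restricts them to their literals outside $X$.

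\begin{definition}[Backdoors~\cite{mors}]
Let $\Cls\in\{\HORN,\KROM\}$. The set $X$ is a \emph{strong $\Cls$-backdoor} of $\varphi$ if $\varphi[\theta]\in\Cls$ for all consistent assignments $\theta$ to the atoms over $X$.
\end{definition}

In particular, $X$ is such a backdoor if erasing all literals over $X$ leaves a formula in $\Cls$. There are two associated problems.

\begin{description}
\item[Problem:] $\Eval{\Ops}{\Cls}$.
\item[Input:] An $\LTL^{\Ops}$ formula $\varphi$ and a strong $\Cls$-backdoor $X$ of $\varphi$.
\item[Parameter:] $|X|$.
\item[Question:] Does $\varphi$ have a model?
\end{description}

\begin{description}
\item[Problem:] $\Detect{\Ops}{\Cls}$.
\item[Input:] An $\LTL^{\Ops}$ formula $\varphi$ and an integer $k\ge0$.
\item[Parameter:] $k$.
\item[Task:] Return a strong $\Cls$-backdoor with at most $k$ variables, or report that there is none.
\end{description}

\section{Backdoor set detection}

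Detection is not needed for the dichotomy. We include it for completeness, using the standard branching argument of Nishimura, Ragde, and Szeider~\cite{nrs}. Call a clause \emph{tautological} if it contains an atom and its negation, or contains $\lnot\BoxA v$ and a positive literal over $v$. Such clauses always hold. Following~\cite{mors}, they are discarded before a backdoor is sought.

\begin{theorem}\label{thm:detect}
On formulas without tautological clauses, $\Detect{\Ops}{\HORN}$ and $\Detect{\Ops}{\KROM}$ are in $\FPT$ for every $\Ops$.
\end{theorem}
\begin{proof}
Every clause is falsified by a consistent assignment: make its negated atoms true, make all atoms over $v$ true if it contains $\lnot\BoxA v$, and make the remaining atoms false. Hence $X$ is a strong $\HORN$-backdoor if and only if no clause has two positive literals outside $X$. Start with $X=\emptyset$. While there are two such literals and $|X|<k$, branch on which of their variables to add to $X$. This search has at most $2^k$ leaves and finds a backdoor of size at most $k$ if there is one. For $\KROM$, branch in the same way on three literals of any sign, which gives at most $3^k$ leaves.\qed
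\end{proof}

\section{Backdoor set evaluation}

\subsection{The always operator alone}

We begin with the tractable case. The algorithm fixes the values of the backdoor variables, sets all other variables to false, and repairs violated clauses one at a time.

\begin{theorem}\label{thm:horn}
$\Eval{\{\BoxA\}}{\HORN}$ is in $\FPT$.
\end{theorem}
\begin{proof}
Let $X$ be a strong $\HORN$-backdoor of $\varphi=\Psi\land\BoxA\Phi$ and let $k=|X|$. A \emph{table} is a $0/1$-matrix with rows $0,\dots,m$ and one column for each variable. In row $i$, the atom $v$ is true if entry $(i,v)$ is $1$, and $\BoxA v$ is true if the whole column $v$ is $1$. We \emph{require} the clauses of $\Phi$ in every row, and those of $\Psi$ in row $0$.

For each assignment $\theta_0\in\{0,1\}^X$ and each non-empty set $\{\theta_1,\dots,\theta_m\}\subseteq\{0,1\}^X$, which may contain $\theta_0$, perform the following \emph{run}.
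\begin{enumerate}
\item For $0\le i\le m$, fill row $i$ with $\theta_i$ on $X$ and with $0$ elsewhere.
\item If every clause is true in all rows in which it is required, accept.
\item Otherwise take a clause $C$ that is required but false in some row $i$. If $C$ has no positive literal outside $X$, abandon the run. If it has one, make it true: for a literal $v$ set entry $(i,v)$ to $1$, and for a literal $\BoxA v$ set the whole column $v$ to $1$. Return to Step~2.
\end{enumerate}
There are at most $2^{2^k+k}$ runs. Each repair turns a $0$ into a $1$, so a run ends after at most $(2^k+1)\cdot|\Vars(\varphi)|$ repairs. It remains to show that some run accepts if and only if $\varphi$ is satisfiable.

If a run accepts, then giving each world $t$ the values in row $t\bmod(m+1)$ yields a model of $\varphi$.

Conversely, let $\M$ be a model. Put $B_0=\{0\}$, and partition $\Z\setminus\{0\}$ into non-empty blocks $B_1,\dots,B_m$ according to the values of the variables in $X$. Consider the run in which $\theta_i$ is the assignment to $X$ on $B_i$. The blocks cover $\Z$ and the columns of $X$ never change, so every atom over $X$ has the same value in row $i$ as at each world of $B_i$. We claim that the run maintains the following invariant for all $i$ and $v$:
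\begin{equation}\label{eq:inv}
  \text{if entry $(i,v)$ is $1$, then $B_i\subseteq\M(v)$.}\tag{$*$}
\end{equation}
This is true after Step~1. As the blocks cover $\Z$, it also implies that an atom $\BoxA v$ which is true in the table is true in $\M$.

Suppose that \eqref{eq:inv} holds and that Step~3 takes $C$ and $i$. Row $i$ gives a consistent assignment to the atoms over $X$ which makes no literal of $C$ true. Since $X$ is a backdoor, $C$ has \emph{at most one} positive literal outside $X$. Now let $t$ be any world of $B_i$. The clause $C$ holds at $t$; for a clause of $\Psi$ this is because $i=0$ and $B_0=\{0\}$. Its literals over $X$ are false at $t$, as they are in row $i$, and by \eqref{eq:inv} so are its negative literals. Hence $C$ does have a positive literal outside $X$, and this one literal holds at every $t\in B_i$. If it is $v$, then $B_i\subseteq\M(v)$, and if it is $\BoxA v$, then $\M(v)=\Z$. In both cases the repair preserves \eqref{eq:inv}. So the run is never abandoned, and it accepts.\qed
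\end{proof}

\begin{remark}
The usual counters~\cite{dg} make the algorithm linear in $|\varphi|$. Store the number of zeros in each column and the number of true literals of each required clause in each row, and keep a list of the violated requirements. An atom changes its value at most once per row, so a run costs $O(2^k|\varphi|)$ operations. The total of $O(2^{2^k+2k}|\varphi|)$ improves the bound in~\cite{mors} by a factor of $|\Vars(\varphi)\setminus X|+1$.
\end{remark}

In a Krom clause there may be two positive literals to choose from. With one backdoor variable, this is enough to simulate clauses of length three.

\begin{theorem}\label{thm:krom}
$\Eval{\{\BoxA\}}{\KROM}$ is $\paraNP$-complete. It is $\NP$-hard for backdoors of size one.
\end{theorem}
\begin{proof}
For membership see Section~\ref{sec:prelim}. Let $F$ be an instance of 3SAT. For a literal $\ell$ of $F$, obtain $\ell^*$ by replacing its variable $y$ with $\BoxA y$. Let $x$ be a new variable and let $\Psi$ be empty. For each clause $\ell_1\lor\ell_2\lor\ell_3$ of $F$, take a new variable $c$ and put into $\Phi$ the clauses
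\[
  \ell_1^*\lor\lnot\BoxA c,\qquad
  \ell_2^*\lor c\lor x,\qquad
  \ell_3^*\lor c\lor\lnot x.
\]
Then $\{x\}$ is a strong $\KROM$-backdoor of $\varphi=\Psi\land\BoxA\Phi$.

Suppose that $F$ has a satisfying assignment. Use it at every world, and let $\M(x)=\{0\}$. For each clause of $F$ choose a true literal $\ell_j$, and let $\M(c)$ be $\Z$, $\{0\}$, or $\Z\setminus\{0\}$ for $j=1,2,3$, respectively. The $j$-th of the three clauses holds because of $\ell_j^*$, and the other two hold by the choice of $\M(c)$.

Conversely, take a model of $\varphi$ and give each variable $y$ of $F$ the value of $\BoxA y$, which does not depend on the world. Consider a clause of $F$. If $\BoxA c$ holds, then $\ell_1$ is true. Otherwise $c$ fails at some world. One of $x$ and $\lnot x$ fails there too, so $\ell_2$ or $\ell_3$ is true.\qed
\end{proof}

\subsection{Globally in the future or globally in the past}

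Since $\BoxF$ is strict, it can move the end of a half-line by one step in either direction. We use two facts, both immediate from the semantics:
\begin{align}
  \M,i\models\BoxF v &\iff \M(v)\supseteq[i+1,\infty),\label{eq:step}\\
  \M,i\models\BoxF v &\implies \M,t\models\BoxF v\ \text{ for all }t\ge i.\label{eq:mono}
\end{align}
In the next reduction, the values of $x$ at the worlds $0,\dots,n-1$ spell out an assignment. A falsified clause sends a signal forwards to world $n$. From there the signal returns to world $0$, where it is forbidden.

\begin{theorem}\label{thm:future}
If $\Ops$ contains $\BoxF$ or $\BoxP$, then $\Eval{\Ops}{\HORN}$ and $\Eval{\Ops}{\KROM}$ are $\paraNP$-complete. Both are $\NP$-hard for backdoors of size one.
\end{theorem}
\begin{proof}
For membership see Section~\ref{sec:prelim}. By reversing time we may assume that $\BoxF\in\Ops$. Let $F$ be an instance of 3SAT with variables $y_0,\dots,y_{n-1}$. We use the variables $x,s,r_0,\dots,r_n$ and, for each clause $C$ of $F$, the variables $q^C_0,\dots,q^C_{n-1}$. We write $q^C_n$ for $r_n$. Let $\ell^C_i$ be $x$ if $C$ contains $y_i$, and $\lnot x$ if $C$ contains $\lnot y_i$. Otherwise $\ell^C_i$ stands for false and is left out of the clause below.

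Put $\Psi=s\land\bigwedge_C q^C_0$, and let $\Phi$ consist of the following clauses, for all $C$ and $0\le i<n$:
\begin{align}
  &q^C_i\rightarrow\ell^C_i\lor\BoxF q^C_{i+1},\tag{C1}\\
  &\BoxF r_{i+1}\rightarrow r_i,\tag{C2}\\
  &\lnot s\lor\lnot r_0.\tag{C3}
\end{align}
After erasing $x$ and $\lnot x$, each clause has two literals, at most one of them positive. So $\{x\}$ is both a strong $\HORN$-backdoor and a strong $\KROM$-backdoor of $\varphi=\Psi\land\BoxA\Phi$, and $\varphi$ can be built in polynomial time.

Suppose that $F$ has a satisfying assignment. For each $C$ choose an index $j_C<n$ such that the value of $y_{j_C}$ satisfies $C$. Let $\M(x)=\{i\mid y_i\text{ is true}\}$, let $\M(s)=\{0\}$, and for $0\le i\le n$ let
\[
  \M(r_i)=(i,\infty),\qquad
  \M(q^C_i)=\begin{cases}[i,\infty)&\text{if }i\le j_C,\\ (i,\infty)&\text{if }i>j_C.\end{cases}
\]
The two definitions agree on $q^C_n=r_n$. The formula $\Psi$ holds at $0$, and (C3) holds everywhere. So does (C2), as both of its sides hold exactly on $(i,\infty)$. For (C1), let $q^C_i$ hold at $t$. If $t>i$, or if $t=i<j_C$, then $\BoxF q^C_{i+1}$ holds at $t$. The only other possibility is $t=i=j_C$, and then $\ell^C_i$ holds at $t$. Thus $\M$ is a model.

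Conversely, let $\M$ be a model of $\varphi$, and give $y_i$ the value of $x$ at world $i$. Assume that this falsifies a clause $C$, so that $\ell^C_i$ fails at world $i$ for all $0\le i<n$. If $q^C_i$ holds at $i$, then $q^C_{i+1}$ holds on $[i+1,\infty)$ by (C1) and \eqref{eq:step}. Since $q^C_0$ holds at $0$, it follows by induction that $r_n=q^C_n$ holds on $[n,\infty)$. If $r_{i+1}$ holds on $[i+1,\infty)$, then $r_i$ holds on $[i,\infty)$ by \eqref{eq:step}, \eqref{eq:mono}, and (C2). Hence $r_0$ holds at $0$. But $s$ also holds at $0$, contradicting (C3).\qed
\end{proof}

Theorems~\ref{thm:horn}, \ref{thm:krom}, and~\ref{thm:future} together give the dichotomy.

\begin{corollary}
Let $\emptyset\ne\Ops\subseteq\{\BoxA,\BoxF,\BoxP\}$ and $\Cls\in\{\HORN,\KROM\}$. If $\Ops=\{\BoxA\}$ and $\Cls=\HORN$, then $\Eval{\Ops}{\Cls}$ is in $\FPT$. In every other case it is $\paraNP$-complete, and $\NP$-hard for backdoors of size one.
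\end{corollary}

\section{Conclusion}

\begin{table}[t]
\centering
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}\toprule
Problem & Operators & $\HORN$ & $\KROM$\\\midrule
Detection & any & $\FPT$ (Thm.~\ref{thm:detect}) & $\FPT$ (Thm.~\ref{thm:detect})\\
Evaluation & only $\BoxA$ & $\FPT$ (Thm.~\ref{thm:horn}) & $\paraNP$-c.\ (Thm.~\ref{thm:krom})\\
 & including $\BoxF$ or $\BoxP$ & $\paraNP$-c.\ (Thm.~\ref{thm:future}) & $\paraNP$-c.\ (Thm.~\ref{thm:future})\\\bottomrule
\end{tabular}
\medskip
\caption{The classification. Detection refers to formulas without tautological clauses.}\label{tbl:results}
\end{table}

Table~\ref{tbl:results} contains every entry of the classification in~\cite{mors}, as well as the entry that was left open there. The evaluation results rest on one invariant and on two reductions with three kinds of clauses each. Satisfiability is decidable in polynomial time for the Horn formulas considered here, and for Krom formulas with $\BoxA$ alone~\cite{akrz}. For these classes, therefore, the backdoor size one in the hardness results is the least possible unless $\mathsf P=\NP$.

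The reduction in Theorem~\ref{thm:future} depends on the strict reading of $\BoxF$ and $\BoxP$, which is the one adopted in~\cite{akrz,mors}. We have not examined the reflexive versions of these operators.

\end{document}
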